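# A Short Proof of Convergence for Stochastic Gradient Push

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Gradient Push (SGP) minimizes an average of local objectives over a directed, time-varying network. Assran, Loizou, Ballas and Rabbat (2019) showed that it reaches a stationary point of a smooth non-convex objective at the rate $O(1/\sqrt{nK})$, even with delayed messages. Their proof imports a geometric convergence estimate for PushSum, then squares and sums it. This paper gives a short, self-contained proof that needs no such estimate. We follow a residual that evolves linearly and sums to zero, and we bound its whole trajectory with one triangle inequality. The argument also lowers the constant in the rate from 12 to 4 and removes one of the four conditions on the number of iterations.

## 1. Introduction

Decentralized training replaces exact gradient averaging with messages between neighbors. When links are one-way, these messages give a biased average. PushSum (Kempe et al., 2003) corrects the bias by dividing each node's parameters $x_i$ by a scalar weight $w_i$. SGP (Nedić & Olshevsky, 2016) combines this correction with stochastic gradient steps, and its standard non-convex guarantee is Theorem 1 of Assran et al. (2019).

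The hard part of that theorem is to show that the ratios $x_i/w_i$ stay near the network average $\bar x$ when gradients are unbounded. The original proof starts from a lemma adapted from Assran & Rabbat (2018), which rests on the ergodic theorem of Wolfowitz (1963). That lemma bounds the error at each iteration by a geometrically weighted sum of all past gradients. The square of this bound is expanded into six terms, and the resulting recursion is solved through double geometric sums.

In this work we study the residuals $x_i-w_i\bar x$ instead of the ratios. We make three contributions. 1) We replace the imported lemma, the expansion and the double sums (Lemmas 3, 5 and 6 of Assran et al.) with one short argument. Its only input about connectivity is that every node is reached in bounded time, which we also prove. 2) We derive the theorem for directed, time-varying graphs with delays, heterogeneous data, unbounded gradients and arbitrary initial points, with a better constant. 3) We obtain the accompanying consensus theorem from the same inequalities.

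## 2. Preliminaries

**Problem formulation.** There are $n$ nodes. Node $i$ holds $f_i(x)=\mathbb E_{\xi\sim D_i}F_i(x;\xi)$, $x\in\mathbb R^d$, and can sample the unbiased gradient estimate $\nabla F_i(x;\xi)$. The common objective is $f=\frac1n\sum_i f_i$, with $f^*=\inf f>-\infty$. Vectors in $\mathbb R^d$ are written as rows, and $\|\cdot\|$ is the Euclidean norm.

**Communication.** At iteration $k$, node $j$ sends a fraction $p^{(k)}_{i,j}\ge0$ of what it holds to node $i$, where $\sum_i p^{(k)}_{i,j}=1$. The fraction $p^{(k)}_{j,j}$ stays at $j$ without delay. A message with delay $r$ is added to the receiver's state at time $k+1+r$. Delays are at most $\tau$.

## 3. Stochastic Gradient Push

Node $i$ starts from an arbitrary point $x_i^{(0)}$ and the weight $w_i^{(0)}=1$. At iteration $k$ it computes
$$z_i^{(k)}=x_i^{(k)}/w_i^{(k)},\qquad g_i^{(k)}=\nabla F_i(z_i^{(k)};\xi_i^{(k)}).$$
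Given the past, the samples $\xi_i^{(k)}\sim D_i$ are independent across nodes. The node then distributes the pair $(x_i^{(k)}-\gamma g_i^{(k)},\,w_i^{(k)})$ as in Section 2. Its next pair is the sum of what it kept and what has arrived.

**Modeling message delays.** As in Assran et al. (2019), attach virtual nodes $i_1,\dots,i_\tau$ to each real node $i=i_0$. A message for $i$ with delay $r$ is placed in $i_r$. For $r\geq1$, node $i_r$ passes all its content to $i_{r-1}$ at each iteration. Virtual nodes start empty and have zero gradients. With one row for each of the $N=n(\tau+1)$ nodes, the real ones first, the method becomes
$$X^{(k+1)}=P^{(k)}\big(X^{(k)}-\gamma G^{(k)}\big),\qquad w^{(k+1)}=P^{(k)}w^{(k)},\tag{1}$$
where $P^{(k)}\in\mathbb R^{N\times N}$ is column-stochastic. This covers both SGP and Overlap SGP.

**The network average.** For a matrix $V$ with rows $v_1,\dots,v_N$, put $\bar v=\frac1n\sum_{i=1}^N v_i$. Thus $\bar x^{(k)}$ includes messages in transit. Since columns sum to one,
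$$\bar x^{(k+1)}=\bar x^{(k)}-\gamma\bar g^{(k)},\qquad \sum_{i=1}^N w_i^{(k)}=n.\tag{2}$$

## 4. Theoretical Guarantees

The assumptions are those of Assran et al. (2019).

1. (*$L$-smooth*) Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$.
2. (*Bounded variance*) For some $\sigma,\zeta>0$ and all $i$ and $x$,
$$\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad \frac1n\sum_{j=1}^n\|\nabla f_j(x)-\nabla f(x)\|^2\le\zeta^2.$$
3. (*Bounded delay*) Every message arrives with delay at most $\tau$.
4. (*Mixing connectivity*) For some integer $B\geq1$, the links used during each block of iterations $lB,\dots,(l+1)B-1$ form a strongly connected graph on the real nodes. Every $p_{j,j}^{(k)}$ is positive, and every positive $p_{i,j}^{(k)}$ is at least some fixed $\epsilon>0$.

The bound $\epsilon$ and the inclusion of messages in transit in $\bar x^{(k)}$ appear in the appendix of Assran et al. rather than in their main text. The theorem is false if either is omitted (Appendix A).

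Call an integer $T\ge1$ a *mixing window* if every product $P^{(k+T-1)}\cdots P^{(k)}$ has only positive entries in its $n$ real rows. Lemma 3 shows that $T=n(2B+\tau)$ always qualifies. Fix any mixing window and set
$$\delta=\epsilon^T,\qquad C=\frac2\delta,\qquad q=1-\frac{n\delta}{T}\in[0,1),\qquad H=\frac{C}{1-q}=\frac{2T}{n\delta^2}.$$
These constants depend only on the network and its delays. Also put
$$\Phi=f(\bar x^{(0)})-f^*+\frac{L\sigma^2}{2},\qquad R^2=\frac1n\sum_{i=1}^n\|x_i^{(0)}\|^2,\qquad P_1=4(\sigma^2+3\zeta^2)n+R^2.$$

**Theorem 1.** *Let Assumptions 1–4 hold, let $\gamma=\sqrt{n/K}$, and let*
$$K\ge\max\left\{n,\ \frac{60^2\,nL^4C^4}{(1-q)^4},\ \frac{nL^4C^4P_1^2}{(1-q)^4\,\Phi^2}\right\}.\tag{3}$$
*Then*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar x^{(k)})\|^2\le\frac{4\Phi}{\sqrt{nK}}.$$

Theorem 1 of Assran et al. asserts this bound with 12 in place of 4, for some network constants $C$ and $q$, under (3) and one further lower bound on $K$. It therefore follows from the statement above. Their second theorem, about individual nodes, holds in the following explicit form.

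**Theorem 2.** *In the setting of Theorem 1, let $Q=nH^2\big(P_1/K+24\sqrt n\,\Phi/K^{3/2}\big)$. Then*
$$\frac1{nK}\sum_{k=0}^{K-1}\sum_{i=1}^n\mathbb E\|z_i^{(k)}-\bar x^{(k)}\|^2\le Q,\qquad
\frac1{nK}\sum_{k=0}^{K-1}\sum_{i=1}^n\mathbb E\|\nabla f(z_i^{(k)})\|^2\le\frac{8\Phi}{\sqrt{nK}}+2L^2Q.$$

Appendix B proves both theorems without using any cited result.

## 5. Related Work

The closest work is Assran et al. (2019), to whom the theorems are due, apart from the sharper constants and the dropped condition. Their consensus estimate is of the kind developed by Nedić & Olshevsky (2015; 2016). Nguyen & He (2026) give a variant of the theorem without delays, again stated through geometric mixing constants.

Other analyses of PushSum methods work under different hypotheses. Taheri et al. (2020) and Liang et al. (2026) use a fixed graph and bounds on the stochastic gradients, which remove the feedback between disagreement and gradient size. Lin & Liu (2022) treat convex objectives with bounded subgradients, starting from the Nedić–Olshevsky estimate. Spiridonoff et al. (2020) allow delays and message losses for strongly convex objectives. For gradient tracking with doubly stochastic matrices, Alghunaim (2026) avoids unrolling the recursion by constructing a time-varying quadratic norm.

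The tools used here are known. Lemma 3 is the usual reachability argument (Nedić & Ozdaglar, 2009; Hadjicostis & Charalambous, 2014). Contraction on zero-sum vectors is Doeblin's argument (see Seneta, 1981). Subtracting a weighted copy of the average from a column-stochastic iteration is familiar from push–pull methods (Pu et al., 2021). Taking norms of whole sequences in a windowed recursion, then closing a loop of inequalities, follows the small-gain method of Nedić et al. (2017). Lemmas 5 and 6 are standard (Ghadimi & Lan, 2013; Lian et al., 2017) and have counterparts in Assran et al. Our contribution is to combine these tools so that the geometric estimate, and the work of squaring and summing it, are no longer needed.

## 6. Conclusion

The non-convex guarantee for SGP reduces to three inequalities, which relate the disagreement, the size of the stochastic gradients and the true gradient. Only one involves the network. Written for the residual $x_i-w_i\bar x$, it needs no limiting distribution, geometric series or change to row-stochastic matrices. Virtual nodes of zero weight need no special treatment.

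## Appendix A. Communication Topology

This appendix compares our conventions and constants with those of Assran et al. The proofs do not depend on it. The first two examples use $n=2$, $d=1$, $f_1=f_2=f$ and exact gradients.

**The lower bound on the weights.** Let $f'(x)=\max\{0,1-|x|\}$, $\tau=0$, $x_1^{(0)}=-x_2^{(0)}=2$ and $p_{1,2}^{(k)}=p_{2,1}^{(k)}=2^{-k-3}$. Both PushSum weights stay at one. By induction, both local gradients vanish and
$$x_1^{(k)}=-x_2^{(k)}=2\prod_{t<k}(1-2^{-t-2})\ge1.$$
Hence $f'(\bar x^{(k)})=1$ for all $k$, although every graph is complete.

**Messages in transit.** Let $f(x)=(x-1)^2/2$ and $x_1^{(0)}=x_2^{(0)}=1$. Let all mixing weights be $1/2$, and delay each message between the two nodes by one iteration. Then $z_i^{(k)}=1$ throughout, while $x_i^{(k)}=w_i^{(k)}\le3/4$ for $k\ge1$. The average of the $x_i^{(k)}$ over real nodes alone therefore stays away from the stationary point.

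**Explicit constants.** The appendix of Assran et al. uses the window $T=(\tau+1)\Delta B$, where $\Delta$ bounds the diameter of each block's graph. This need not be a mixing window, for a reason well known in dynamic networks (see Kuhn & Oshman, 2011). Take $\tau=0$, $B=1$, and at iteration $k$ a two-way star centered at node $k+2 \pmod n$. Then $\Delta=2$, but after $k<n$ iterations node 1 has reached only nodes $1,\dots,k+1$.

Whenever their $T$ is a mixing window, Theorem 1 applies with it, and our constant is smaller than their stated bound. With $\lambda=1-n\delta>0$, they take $q_0=\lambda^{1/(T+1)}$ and bound $C$ by $C_0=2\sqrt d/(\delta\lambda q_0)$. Since $n\delta=1-q_0^{T+1}\ge(1-q_0)(T+1)\lambda$,
$$\frac{C_0}{1-q_0}\ge\frac{2\sqrt d\,(T+1)}{n\delta^2}>H.$$

## Appendix B. Proofs of Theoretical Guarantees

Section B.1 bounds the disagreement and the stochastic gradients in terms of each other. Section B.2 gives the descent inequality, and Section B.3 combines the three bounds. Assumptions 1–4 hold throughout.

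**Preliminary results.** For a matrix $V$ with rows $v_1,\dots,v_N$, define the norm $|V|=\frac1n\sum_{i=1}^N\|v_i\|$. Let $A$ be a nonnegative matrix whose columns each sum to $c$, and let $w$ be a nonnegative column vector with sum $n$. The triangle inequality gives
$$|AV|\le c\,|V|,\qquad |V-w\bar v|\le|V|+\|\bar v\|\le2|V|.\tag{4}$$

For a random scalar sequence $a=(a_k)$, define the $L^2$ norm
$$[a]=\Big(\frac1K\sum_{k=0}^{K-1}\mathbb E\,a_k^2\Big)^{1/2}.$$
Terms with negative index are taken to be zero, so the shifted sequence $(a_{k-r})_k$ has norm at most $[a]$ for every $r\ge0$. We will bound three sequences:
$$m_k=\frac1n\sum_{i=1}^n\|z_i^{(k)}-\bar x^{(k)}\|,\qquad s_k=|G^{(k)}|,\qquad h_k=\|\nabla f(\bar x^{(k)})\|.$$

**Lemma 3 (Mixing).** *The number $n(2B+\tau)$ is a mixing window. For any mixing window $T$, a product of $T$ consecutive matrices has all entries of its real rows at least $\delta=\epsilon^T$. Moreover $n\delta\le1$, and $w_i^{(k)}\ge\delta$ for all real $i$ and all $k$.*

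*Proof.* Fix a time $k$ and a node $j$, real or virtual. For $t\ge k$, let $S_t$ be the set of real $i$ for which the $(i,j)$ entry of $P^{(t-1)}\cdots P^{(k)}$ is positive. Real nodes keep a positive share, so $S_t\subseteq S_{t+1}$. Delays are at most $\tau$, so $S_{k+\tau}\ne\emptyset$.

Suppose $S_t$ is nonempty and misses some real node. The iterations $t,\dots,t+2B-1$ contain a complete block, during which a node of $S_t$ sends to a real node outside $S_t$. The receiver belongs to $S_{t+2B+\tau}$. Hence all real nodes are reached by time $k+\tau+(n-1)(2B+\tau)\le k+n(2B+\tau)$.

A positive entry of a product of $T$ matrices is at least $\epsilon^T=\delta$. Summing a column gives $n\delta\le1$. Finally, $w_i^{(k)}\ge\epsilon^k\ge\delta$ for $k<T$, and $w_i^{(k)}\ge\delta\sum_jw_j^{(k-T)}=n\delta$ for $k\ge T$. ∎

Since real nodes have weight at least $\delta$, induction on $k$ with Assumptions 1 and 2 shows that all iterates and gradients have finite second moments. All expectations below are therefore finite.

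### B.1 Important Upper Bounds

**Lemma 4 (Disagreement).** $\ [m]^2\le H^2\big(R^2/K+\gamma^2[s]^2\big).$

*Proof.* Define the residual $E^{(k)}=X^{(k)}-w^{(k)}\bar x^{(k)}$, and let $e_k=|E^{(k)}|$. By (2), the rows of $E^{(k)}$ sum to zero. For real $i$, row $i$ equals $w_i^{(k)}(z_i^{(k)}-\bar x^{(k)})$, so $m_k\le e_k/\delta$. By (1) and (2),
$$E^{(k+1)}=P^{(k)}E^{(k)}+U^{(k+1)},\qquad U^{(k+1)}=-\gamma P^{(k)}\big(G^{(k)}-w^{(k)}\bar g^{(k)}\big).\tag{5}$$
Set $U^{(0)}=E^{(0)}$ and $u_k=|U^{(k)}|$. By (4), $u_0\le2|X^{(0)}|\le2R$ and $u_{k+1}\le2\gamma s_k$. Hence
$$[u]^2\le4\big(R^2/K+\gamma^2[s]^2\big).\tag{6}$$

For $k\ge T$, let $A=P^{(k-1)}\cdots P^{(k-T)}$. Subtract $\delta$ from every entry in the real rows of $A$. This does not change $AE^{(k-T)}$, because the rows of $E^{(k-T)}$ sum to zero. By Lemma 3, the new matrix is nonnegative with column sums $1-n\delta$. So (4) gives
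$$|AE^{(k-T)}|\le(1-n\delta)\,e_{k-T}.$$

Now apply (5) $T$ times, stopping at time zero if $k<T$. Column-stochastic matrices do not increase $|\cdot|$, so for every $k\ge0$,
$$e_k\le(1-n\delta)\,e_{k-T}+u_k+u_{k-1}+\dots+u_{k-T+1}.$$
Taking $[\,\cdot\,]$ of both sides gives
$$[e]\le(1-n\delta)[e]+T[u].$$
Therefore $[m]\le[e]/\delta\le T[u]/(n\delta^2)=H[u]/2$, and (6) completes the proof. ∎

**Lemma 5 (Stochastic gradients).** $\ [s]^2\le4\big(\sigma^2+\zeta^2+L^2[m]^2+[h]^2\big).$

*Proof.* Omitting the index $k$, write
$$g_i=\big(g_i-\nabla f_i(z_i)\big)+\big(\nabla f_i(z_i)-\nabla f_i(\bar x)\big)+\big(\nabla f_i(\bar x)-\nabla f(\bar x)\big)+\nabla f(\bar x).$$
Take norms and average over the real nodes. By Assumptions 1 and 2 and Jensen's inequality, $s_k\le\nu_k+Lm_k+\zeta+h_k$, where $\nu_k=\frac1n\sum_{i=1}^n\|g_i-\nabla f_i(z_i)\|$ satisfies $\mathbb E\nu_k^2\le\sigma^2$. Thus $s_k^2\le4(\nu_k^2+L^2m_k^2+\zeta^2+h_k^2)$. Take expectations and average over $k$. ∎

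### B.2 Towards the Proof of the Main Theorems

**Lemma 6 (Descent).** *If $\gamma L\le1$, then*
$$[h]^2\le\frac{2\big(f(\bar x^{(0)})-f^*\big)}{\gamma K}+\frac{\gamma L\sigma^2}{n}+L^2[m]^2.$$

*Proof.* Let $\mathbb E_k$ denote expectation given the past before iteration $k$. Put $a=\nabla f(\bar x^{(k)})$ and $b=\frac1n\sum_{i=1}^n\nabla f_i(z_i^{(k)})$, so that $\|a-b\|\le Lm_k$. The gradient estimates are conditionally unbiased and independent, so $\mathbb E_k\bar g^{(k)}=b$ and $\mathbb E_k\|\bar g^{(k)}\|^2\le\|b\|^2+\sigma^2/n$. By (2), smoothness of $f$, and $\gamma L\le1$,
$$\begin{aligned}
\mathbb E_kf(\bar x^{(k+1)})-f(\bar x^{(k)})
&\le-\gamma\langle a,b\rangle+\frac\gamma2\|b\|^2+\frac{\gamma^2L\sigma^2}{2n}\\
&=\frac\gamma2\Big(\|a-b\|^2-\|a\|^2+\frac{\gamma L\sigma^2}{n}\Big)\\
&\le\frac\gamma2\Big(L^2m_k^2-h_k^2+\frac{\gamma L\sigma^2}{n}\Big).
\end{aligned}$$
Take expectations, sum over $k<K$, use $f\ge f^*$, and divide by $\gamma K/2$. ∎

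### B.3 Proofs of Main Theorems

#### B.3.1 Proof of Theorem 1

Let $\rho=\Phi/\sqrt{nK}$. The three conditions in (3) say exactly that
$$\gamma\le1,\qquad \gamma L^2H^2\le\frac1{60},\qquad \frac{L^2H^2P_1}{K}\le\rho.$$
The first two give $\gamma^2L^2H^2\le1/60$. Since $H\ge1$, also $\gamma L\le1$, and Lemma 6 becomes
$$[h]^2\le2\rho+L^2[m]^2.\tag{7}$$
Substituting Lemma 5 into Lemma 4, with $\gamma^2=n/K$, gives
$$[m]^2\le\frac{H^2P_1}{K}+4\gamma^2H^2\big(L^2[m]^2+[h]^2\big).\tag{8}$$
Multiply (8) by $L^2$ and insert (7):
$$L^2[m]^2\le\rho+\tfrac{2}{15}\big(L^2[m]^2+\rho\big).$$
Hence $L^2[m]^2\le\frac{17}{13}\rho\le2\rho$, and (7) gives $[h]^2\le4\rho$. ∎

#### B.3.2 Proof of Theorem 2

The preceding proof shows that $L^2[m]^2+[h]^2\le6\rho$, so (8) gives $n[m]^2\le Q$. The first claim follows because $\frac1n\sum_{i=1}^n\|z_i^{(k)}-\bar x^{(k)}\|^2\le n\,m_k^2$. For the second, take expectations in
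$$\|\nabla f(z_i^{(k)})\|^2\le2h_k^2+2L^2\|z_i^{(k)}-\bar x^{(k)}\|^2,$$
average over $i$ and $k$, and apply Theorem 1 and the first claim. ∎
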